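\documentclass[10pt, reqno]{amsart}
\usepackage{amsmath, amssymb, amsthm}
\usepackage{enumerate}
\usepackage{hyperref}
\allowdisplaybreaks

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{definition}[theorem]{Definition}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\Cov}{\operatorname{Cov}}

\begin{document}
\title[An evolutionary cycle in the war of attrition]{The evolutionary cycle of the infinite-player war of attrition with concave prizes and fluctuating costs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
In the static \textit{War of Attrition} with infinitely many players, a player who outlasts a fraction $q$ of the population receives a prize $V(q)$ and pays for the time spent waiting. Helgesson and Wennberg found that the equilibrium of this game fails to be evolutionarily stable when $V$ is concave. This leaves open what natural selection produces instead.\\
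\indent We answer the question for the replicator dynamics with an arbitrarily weak white noise in the cost of time. Let $V$ be increasing, concave, non-linear and sufficiently regular, and let the initial density have a Lipschitz logarithm on a bounded interval of waiting times reaching beyond the largest prize. Then the population almost surely converges to an explicit cycle. Nearly all players use nearly the same waiting time, which grows logarithmically until it costs the largest prize and then collapses to zero. Up to its phase, the cycle depends on $V$ only through the smallest, the largest and the mean prize. Without noise it attracts a non-empty open set of initial populations, but not all of them.
\end{abstract}

\maketitle
\tableofcontents

\section{Introduction}

The \textit{evolutionarily stable strategy}, or ESS, was proposed by J. Maynard Smith and G. R. Price in 1973 \cite{MSP} as a way to predict the outcome of natural selection without following the process itself. One of its first successes was the war of attrition \cite{MS}, in which two animals settle a conflict by waiting. This game has a unique ESS, an exponentially distributed waiting time (see \cite{BC}).

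In 1989 J. Haigh and C. Cannings \cite{HC} let $N$ players compete for $N$ prizes, awarded in the order of leaving. In the version known as the \textit{static model}, every player commits to a waiting time at the outset. P. Helgesson and B. Wennberg \cite{HW} took the prizes from an increasing function $V$ on $[0,1]$ and passed to the limit of infinitely many players, where the equilibrium waiting time has distribution function $V^{-1}$. They found that its evolutionary stability is decided by the sign of $V''$, and that it can be invaded when $V''<0$. For $V(q)=q^\alpha$ with $0<\alpha<1$ they also showed that the $N$-player game has no ESS once $N$ is large. So when the returns to rank are diminishing, the ESS gives no prediction, and one has to follow the process of selection after all.

The standard model of that process is the replicator dynamics \cite{TJ}, treated for a continuum of strategies in \cite{OR} and with random payoffs in \cite{FH}. Convergence and persistence results for the war of attrition, under this and related dynamics, concern two-player games with a stable equilibrium \cite{OR, Imhof, ALSA}. In the absence of an ESS one expects cycles. Maynard Smith and Brown \cite{MSB} described cycles of escalation followed by the invasion of cheap types in a model of body size. Eriksson, Lindgren and Lundh \cite{ELL} observed a limit cycle numerically in a war of attrition with an implicit time cost, and Hopkins and Seymour \cite{HS} proved instability in related games of price dispersion. For finite games such as Rock-Paper-Scissors, the time averages of a divergent replicator orbit can follow a \textit{Shapley polygon} ever more slowly; see Gaunersdorfer and Hofbauer \cite{GH}, and also \cite{BHH}. We know of no earlier theorem that identifies a non-equilibrium attractor for a war of attrition or an all-pay contest with a continuum of strategies.

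In this paper we find the attractor of the limit game of \cite{HW} in the concave case. Normalize the prizes so that $V(0)=0$ and $V(1)=1$, and define $a>0$ by
\begin{equation}\label{adef}
    \frac{1}{1-e^{-a}}-\frac1a=\int_0^1V(q)\,dq .
\end{equation}
Our main result, Theorem \ref{main}, assumes that $V$ is concave, non-linear and satisfies the regularity condition (\ref{V}), that waiting times range over $[0,L]$ for some $L>1$, and that the cost of time carries a white noise of any positive intensity. It says that from every initial density with Lipschitz logarithm, almost surely, the population at evolutionary time $t$ concentrates at the single waiting time
\[
    \xi(t)=\omega+\frac{\log t}{a}\pmod 1
\]
for some phase $\omega$. The time average of the population does not converge either. It approaches a truncated exponential law that rotates with $\xi(t)$, which is a continuum counterpart of the Shapley polygon. The equilibrium $V^{-1}$ encodes the whole prize function, whereas the cycle retains only its mean.

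The noise serves only to move the population away from mixed states. Without noise, and for any $V$ satisfying (\ref{V}) with mean above $1/2$, the same cycle attracts a non-empty open set of initial densities, though not all of them (Theorem \ref{det}). Both theorems apply to the $N$-player contest in which the winner also pays his own waiting time (Corollary \ref{allpay}). For the static model of \cite{HC} with finite $N$ we obtain only an approximation on bounded time intervals.

The proof traps an entropy of the accumulated prizes between two bounds, which meet exactly on the cycle. It uses the Gibbs variational principle, a corrector of the kind familiar from averaging theory, and a passage to weak limits in the spirit of Minty's monotonicity method \cite{Minty}. That noise pushes a conditionally positive definite game towards the boundary of the simplex is a result of Hofbauer and Imhof \cite{HI} for finite games, and Section \ref{sec4} builds on that idea.

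\section{Preliminaries and Introductory Results}\label{sec2}

Throughout, the prize function $V\in\mathcal C[0,1]\cap\mathcal C^2(0,1]$ satisfies
\begin{equation}\label{V}
    V(0)=0,\quad V(1)=1,\quad V'>0 \text{ on } (0,1),\quad |V''(q)|\le Cq^{\alpha-2}
\end{equation}
for some $\alpha\in(0,1)$. The last condition holds for every $V\in\mathcal C^2[0,1]$ and for the powers $q^\alpha$ of \cite{HW}. It implies that $V'(q)\le Cq^{\alpha-1}$ and that $V$ is $\alpha$-H\"older continuous. The \textit{mean prize} is $m:=\int_0^1V(q)\,dq$.

Waiting times $x$ range over $[0,L]$, where $L>1$ is fixed. In a population with a continuous distribution function $F$, waiting for a time $x$ pays $V(F(x))-x$ (see \cite[Section 5]{HW}). We let the price of a unit of waiting time fluctuate, so that its accumulated value at evolutionary time $t$ is $t+\sigma B_t$. Here $B$ is a standard Brownian motion and $\sigma\geq0$. If each type grows at the rate given by its payoff, then the population $\mu_t=f_t\,dx$, with distribution function $F_t$, satisfies
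\begin{equation}\label{rep}
    f_t(x)=\frac{f_0(x)}{Z_t}\exp\big\{U_t(x)-x(t+\sigma B_t)\big\},\qquad U_t(x):=\int_0^tV(F_r(x))\,dr,
\end{equation}
where $Z_t$ normalizes the mass to one. For $\sigma=0$ this is the replicator equation. For $\sigma>0$ it is the Stratonovich form of the aggregate shocks of \cite{FH}, with a single source of noise. We call a probability density $f_0$ on $[0,L]$ \textit{admissible} if $\log f_0$ is Lipschitz continuous, and we write $\ell$ for an upper bound on the Lipschitz constant.

If a density $f$ is replaced by a normalized multiple of $fe^{\lambda u}$, the derivative of $F(x)$ at $\lambda=0$ is $\Cov_f(\mathbb I_{[0,x]},u)$. This is at most $2F(x)(1-F(x))\|u\|_\infty$ in absolute value. Since $qV'(q)$ is bounded, (\ref{rep}) is a globally Lipschitz differential equation for $U_t\in\mathcal C[0,L]$. It therefore has a unique global solution for every Brownian path, and the solution is adapted.

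We first explain heuristically where the cycle comes from; no proof depends on this argument. Suppose that the population is a narrow peak at $\xi(t)$, and that it has spent the time $tp_t(x)dx$ in $dx$. By (\ref{rep}) the slope of $\log f_t$ is about $t(p_t-1)$. A player just ahead of the peak earns $1-m$ more than the average, so the speed of the peak should satisfy
\begin{equation}\label{heur}
    \dot\xi\; t\,\big(1-p_t(\xi+)\big)=1-m .
\end{equation}
Try a peak that moves with speed $1/(at)$ and restarts from $0$ on reaching $1$. Then $p_t=g_{\xi(t)}$, where
\begin{equation}\label{g}
    g(y):=\frac{ae^{ay}}{e^a-1}\quad(0\le y\le1),\qquad g_\xi(x):=g(\{x-\xi\})\,\mathbb I_{[0,1]}(x),
\end{equation}
and $\{\cdot\}$ denotes the fractional part. Equation (\ref{heur}) becomes $1-g(0)=a(1-m)$, which is (\ref{adef}).

The left-hand side of (\ref{adef}) is the mean of $g$, and it increases strictly from $1/2$ to $1$ as $a$ runs through $(0,\infty)$. Thus $a$ is well defined exactly when $m>1/2$. Let $\T=\R/\mathbb Z$, let $|y|_\T$ be the distance from $y$ to the nearest integer, and put
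\[
    \Gamma_\xi(x):=\int_0^xg_\xi(y)\,dy,\qquad d(x,\xi):=|x-\xi|_\T+(x-1)^+,\qquad \bar F_t:=\frac1t\int_0^tF_r\,dr .
\]

\begin{definition}\label{def}
Let $m>1/2$. A solution of (\ref{rep}) \textit{follows the cycle} if there are a \textit{phase} $\omega\in\T$ and a $\beta>0$ such that, with $\xi(t):=\{\omega+a^{-1}\log t\}$, for all sufficiently large $t$
\begin{enumerate}[(i)]
    \item $\mu_t\{x: d(x,\xi(t))>t^{-\beta}\}\le e^{-\sqrt t}$,
    \item $\sup_x|\bar F_t(x)-\Gamma_{\xi(t)}(x)|\le t^{-\beta}$.
\end{enumerate}
\end{definition}

We now collect the tools for the proofs. Let $X_t$ and $v_t$ be the mean and the variance of $\mu_t$. We measure how mixed the population has been by
\[
    D_t:=\frac1t\int_0^tv_r\,dr .
\]
The function $G_t:=U_t/t$ is a distribution function on $[0,L]$. From now on $p_t$ denotes its density, so that for almost every $x$
\begin{equation}\label{slope}
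    tp_t=\int_0^tV'(F_r)f_r\,dr,\qquad \partial_x\log f_t=tp_t-t-\sigma B_t+(\log f_0)' .
\end{equation}
On bounded time intervals $f_r$ is bounded above and away from zero. Hence $p_t(x)$ is at most a $t$-dependent multiple of $x^{\alpha-1}$. Let $M_t:=\max_x(G_t(x)-x)$ and let $\xi_t$ be a point where the maximum is attained. Since $M_t\geq0$ we have $\xi_t\in[0,1]$.

Put $b(q):=\int_0^q(m-V)$. The quotient $b(q)/(q(1-q))$ is the average of $V$ over $[q,1]$ minus its average over $[0,q]$. It lies in $(0,1)$ and has the limits $m$ and $1-m$ at the end points. So there is a $c_0>0$ with
\begin{equation}\label{b}
    c_0\,q(1-q)\le b(q)\le(1-c_0)\,q(1-q).
\end{equation}

For a functional $\Phi$ of densities, consider the function $\lambda\mapsto\Phi(fe^{\lambda u}/\int fe^{\lambda u})$. We write $\cS\Phi$ for its derivative at $\lambda=0$ when $u=V(F)$, and $\cT\Phi$, $\cT^2\Phi$ for its first two derivatives when $u(x)=x$. The density $f_t$ is a function of the $\mathcal C^1$-path $U_t$ and of the scalar $t+\sigma B_t$. For functionals that are $\mathcal C^1$ in the former and $\mathcal C^2$ in the latter, It\^o's formula reads
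\begin{equation}\label{ito}
    d\Phi(f_t)=\Big(\cS\Phi-\cT\Phi+\frac{\sigma^2}{2}\cT^2\Phi\Big)dt-\sigma\,\cT\Phi\,dB_t .
\end{equation}
For an interval $I$, let $V^I$ and $X^I$ be the means of $V(F_t(x))$ and $x$ under $\mu_t(\cdot\,|I)$, and let $v^I$ be the variance of $x$ under this measure. It\^o's formula applied to $Z_t^I:=Z_t\mu_t(I)$ gives
\begin{equation}\label{mass}
    d\log Z^I_t=\Big(V^I-X^I+\frac{\sigma^2}{2}v^I\Big)dt-\sigma X^I\,dB_t,\qquad V^{[0,L]}=m.
\end{equation}

Let $\mathcal M^{(1)},\mathcal M^{(2)},\dots$ be stochastic integrals against $B$ whose integrands have a common deterministic bound. By the exponential martingale inequality, $\mathbb P\{\sup_{r\le n+1}|\mathcal M^{(j)}_r|>n^{2/3}\}\le2\exp(-cn^{1/3})$. The Borel--Cantelli lemma then shows that almost surely, for all large $t$,
\begin{equation}\label{mart}
    \max_{j\le t}\ \sup_{r\le t}|\mathcal M^{(j)}_r|\le t^{2/3}.
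\end{equation}
We apply this to $\sigma B$, to each stochastic integral with bounded integrand that appears below, and to one sequence of such integrals in Proposition \ref{shape}. We discard the exceptional null set and argue path by path.

Constants $C$, and those in $\mathcal O(\cdot)$, depend only on $V,L,\sigma$ and $\ell$. The words \textit{for large $t$} refer to a threshold that depends on the same data and, if $\sigma>0$, on the Brownian path.

\begin{lemma}\label{basic}
For large $t$ we have the following:
\begin{enumerate}
    \item $f_t(x)\le\exp\{-t(M_t-G_t(x)+x)+Ct^{2/3}\}\le\exp\{-t(x-1)+Ct^{2/3}\}$,
    \item $\|f_t\|_\infty\le3t$ and $f_t(L)\le1$,
    \item $\|G_t-\bar F_t\|_1\le CD_t^{\alpha/2}$,
    \item $M_t+\int_0^Lxp_t\,dx=m+\mathcal O(D_t^{\alpha/2}+t^{-1/3})$.
\end{enumerate}
\end{lemma}
\begin{proof}
By (\ref{rep}), $\log(Z_tf_t(x))=t(G_t(x)-x)+\mathcal O(t^{2/3})$. Since $G_t$ is increasing, $G_t(x)-x\geq M_t-1/t$ on $[\xi_t,\xi_t+1/t]$, and this interval lies in $[0,L]$ for large $t$. Therefore
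\begin{equation}\label{Z}
    \log Z_t=tM_t+\mathcal O(t^{2/3}),
\end{equation}
and (1) follows. In particular $f_t\le1$ on $[L-1/t,L]$. By (\ref{slope}) we have $\partial_x\log f_t\geq-2t$. For $x\le L-1/t$ this gives $1\geq\int_x^{x+1/t}f_t\geq f_t(x)(1-e^{-2})/(2t)$, which proves (2).

For any distribution $\mu$ with distribution function $F$ and variance $v$,
\begin{equation}\label{J}
    J:=\int_0^LF(1-F)\,dx=\frac12\iint|x-x'|\,d\mu\,d\mu,\qquad v=\frac12\iint|x-x'|^2d\mu\,d\mu,
\end{equation}
so that $J\le\sqrt v$. Since $|V(q)-q|\le C(q(1-q))^\alpha$, Jensen's inequality gives $\|V(F_r)-F_r\|_1\le Cv_r^{\alpha/2}$, and averaging over $r$ gives (3). Finally, by (\ref{mass}),
\begin{equation}\label{Z2}
    \log Z_t=\int_0^t(m-X_r)\,dr+\frac{\sigma^2}{2}tD_t+\mathcal O(t^{2/3}).
\end{equation}
Here $t^{-1}\int_0^tX_r\,dr=\int_0^L(1-\bar F_t)\,dx$, while $\int_0^Lxp_t\,dx=\int_0^L(1-G_t)\,dx$. Thus (4) follows from (3) and (\ref{Z}).
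\end{proof}

The lemma already shows that $m=1/2$ is a real threshold. If the mean prize is smaller, the population cannot be concentrated most of the time.

\begin{corollary}\label{below}
If $m<1/2$, then almost surely $\liminf_{t\to\infty}D_t>0$.
\end{corollary}
\begin{proof}
We have $M_t\geq\int_0^1(G_t(x)-x)\,dx\geq\frac12-\int_0^Lxp_t\,dx$. Now use Lemma \ref{basic}(4).
\end{proof}

\section{Convergence to the cycle}\label{sec3}

In this section $m>1/2$ and $\sigma\geq0$, and $V$ need not be concave. We prove that a population which is concentrated most of the time must follow the cycle. Nothing is assumed about where it is concentrated, or about how it jumps between waiting times. The argument compares the entropies
\[
    H_t:=\int_0^Lp_t\log p_t\,dx\qquad\text{and}\qquad H_*:=\int_0^1g\log g\,dy=am-\log\Lambda,
\]
where $\Lambda:=(e^a-1)/a$. Lemma \ref{basic}(4) is a moment constraint on $p_t$, and it bounds $H_t$ from below.

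\begin{lemma}\label{lower}
Let $\Delta_t:=\|p_t-g_{\xi_t}\|_1$. For large $t$,
\[
    \tfrac14\Delta_t^2\le H_t-H_*+C\big(D_t^{\alpha/2}+t^{-1/6}\big).
\]
\end{lemma}
\begin{proof}
Put $y(x):=x-\xi_t+\mathbb I_{\{x\le\xi_t\}}$. Then $y(x)=\{x-\xi_t\}$ almost everywhere on $[0,1]$, and by Lemma \ref{basic}(4)
\[
    \int_0^Ly\,p_t\,dx=\int_0^Lxp_t\,dx+M_t=m+\mathcal O(D_t^{\alpha/2}+t^{-1/3}).
\]
Let $\varepsilon:=t^{-1/5}$. For $t^{4/5}\le r\le t$ we have $\varepsilon r\geq r^{3/4}$, so Lemma \ref{basic}(1) gives $1-F_r(1+\varepsilon)\le L\exp(-r^{3/4}+Cr^{2/3})$. The earlier times make up a fraction $\varepsilon$ of $[0,t]$. Hence $1-G_t(1+\varepsilon)\le2\varepsilon$ for large $t$.

Let $\chi=1$ on $[0,1+\varepsilon]$ and $\chi=\varepsilon$ on $(1+\varepsilon,L]$, and let $\tilde g:=\chi e^{ay}/\tilde\Lambda$ be normalized to a probability density. Then $\tilde\Lambda=\Lambda+\mathcal O(\varepsilon)$ and $\|\tilde g-g_{\xi_t}\|_1=\mathcal O(\varepsilon)$. By Pinsker's inequality,
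\[
    \tfrac12\|p_t-\tilde g\|_1^2\le\int_0^Lp_t\log\frac{p_t}{\tilde g}\,dx\le H_t-a\int_0^Ly\,p_t\,dx+\log\tilde\Lambda+2\varepsilon\log\frac1\varepsilon .
\]
The right-hand side equals $H_t-H_*+\mathcal O(D_t^{\alpha/2}+t^{-1/6})$, and $\Delta_t^2\le2\|p_t-\tilde g\|_1^2+C\varepsilon^2$.
\end{proof}

The matching upper bound comes from the dynamics. It rests on two lemmas, which are proved in Appendices \ref{appA} and \ref{appB}. The first provides a weight on the ranks.

\begin{lemma}\label{weight}
For every integer $j\geq2$ there is a positive $k_j\in\mathcal C^2[0,1]$, depending only on $V$ and $j$, such that $\|k_j\|_{\mathcal C^2}\le Cj^5$,
\[
    \int_0^1(m-V)k_j\,dq=0\qquad\text{and}\qquad\int_0^1\Big(V'\log\frac{V'}{k_j}+k_j-1\Big)dq\le H_*+Cj^{-\alpha/2}.
\]
\end{lemma}

The second says that, for such a weight, the main error term below is a time derivative up to terms controlled by the variance.

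\begin{lemma}\label{corrector}
Let $k\in\mathcal C^2[0,1]$ satisfy $\int_0^1(m-V)k\,dq=0$, and define
\[
    w(q):=\frac{1}{b(q)^2}\int_0^qbk',\qquad R(f):=\int_0^Lw(F)f^2\,dx .
\]
Then (\ref{ito}) applies to $R$. For every positive continuous density $f$ with variance $v$,
\[
    \cS R=-\int_0^Lk'(F)f^2dx,\quad |R|\le C\|k\|_{\mathcal C^2}\|f\|_\infty,\quad |\cT R|+|\cT^2R|\le C\|k\|_{\mathcal C^2}\|f\|_\infty\sqrt v .
\]
\end{lemma}

\begin{proposition}\label{shape}
For large $t$ we have $\Delta_t\le C\big(D_t^{1/2}+t^{-1/3}\big)^{\alpha/24}$.
\end{proposition}
\begin{proof}
Fix $t_0\geq1$ such that Lemma \ref{basic} and the bound $|\sigma B_r|\le r^{2/3}$ hold from time $t_0$ on. Let $2\le j\le t$, write $k=k_j$, and let $R_j$ be the corresponding functional from Lemma \ref{corrector}. For $0<x<L$, (\ref{slope}) gives
\begin{align*}
    \partial_r\big(rp_r\log p_r\big)&=V'(F_r)f_r\,(\log p_r+1)-p_r\\
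    &\le V'(F_r)f_r\log\frac{V'(F_r)}{k(F_r)}+p_r\,k(F_r)f_r-p_r,
\end{align*}
where we used $\log u+1\le u$ with $u=p_rk(F_r)/V'(F_r)$. The right-hand side is absolutely integrable over $[t_0,t]\times[0,L]$. Integrating, and substituting $q=F_r(x)$ in the first term, we get
\begin{equation}\label{H1}
    tH_t-t_0H_{t_0}\le\int_{t_0}^t\Big[\int_0^1V'\log\frac{V'}{k}\,dq-1+\int_0^Lp_rk(F_r)f_r\,dx\Big]dr .
\end{equation}
By (\ref{slope}) again, $p_rf_r=(1+\mathcal O(r^{-1/3}))f_r+r^{-1}\partial_xf_r$. An integration by parts gives
\[
    \int_0^Lk(F_r)\,\partial_xf_r\,dx=k(1)f_r(L)-k(0)f_r(0)-\int_0^Lk'(F_r)f_r^2\,dx\le Cj^5+\cS R_j(f_r),
\]
since $k(0)>0$ and $f_r(L)\le1$. Consequently
\begin{equation}\label{H2}
    \int_0^Lp_rk(F_r)f_r\,dx\le\int_0^1k\,dq+Cj^5r^{-1/3}+\frac{\cS R_j(f_r)}{r}.
\end{equation}

To integrate the last term we apply (\ref{ito}) to $R_j(f_r)/r$:
\[
    \int_{t_0}^t\frac{\cS R_j}{r}\,dr=\Big[\frac{R_j}{r}\Big]_{t_0}^t+\int_{t_0}^t\Big(\frac{R_j}{r^2}+\frac{\cT R_j}{r}-\frac{\sigma^2\cT^2R_j}{2r}\Big)dr+j^5\big(\mathcal M^{(j)}_t-\mathcal M^{(j)}_{t_0}\big),
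\]
where
\[
    \mathcal M^{(j)}_t:=\int_0^t\frac{\sigma\,\cT R_j(f_r)}{j^5r}\,\mathbb I_{\{\|f_r\|_\infty\le3r\}}\,dB_r .
\]
The indicator equals one for $r\geq t_0$. It does not affect the increments after $t_0$, because a continuous local martingale is constant on every interval on which its quadratic variation is constant. By Lemma \ref{corrector} the integrands of the $\mathcal M^{(j)}$ have a common deterministic bound, so (\ref{mart}) applies. Lemmas \ref{corrector} and \ref{basic}(2) now give
\[
    \int_{t_0}^t\frac{\cS R_j}{r}\,dr\le Cj^5\Big(1+\log t+\int_0^t\sqrt{v_r}\,dr+t^{2/3}\Big)\le Cj^5\,t\,e_t,
\]
where $e_t:=D_t^{1/2}+t^{-1/3}$. Together with (\ref{H1}), (\ref{H2}) and Lemma \ref{weight}, this yields
\begin{equation}\label{H3}
    H_t-H_*\le\frac{t_0}{t}(H_{t_0}-H_*)+Cj^{-\alpha/2}+Cj^5e_t .
\end{equation}
The first term on the right is at most $t^{-1/3}$ for large $t$. Choose $j=1+\lceil e_t^{-1/6}\rceil$, which is at most $t$. Since $e_t$ is bounded, we obtain $H_t-H_*\le Ce_t^{\alpha/12}$. Lemma \ref{lower} completes the proof.
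\end{proof}

Thus a small $D_t$ forces $p_t$ into the shape $g_{\xi_t}$. We show next that this shape keeps the variance small in its turn. Let
\[
    h(y):=\int_0^y\big(1-g(\{u\})\big)\,du .
\]
This function has period one, vanishes at the integers and is strictly concave between them. Hence $h(y)\geq c_1|y|_\T$ for some $c_1\in(0,1/2]$.

\begin{lemma}\label{conc}
If $t$ is large and $\|p_t-g_\xi\|_1\le\varepsilon$, then $c_1|\xi_t-\xi|_\T\le2\varepsilon$ and
\[
    f_t(x)\le\exp\big\{-t\,(c_1d(x,\xi)-2\varepsilon)+Ct^{2/3}\big\},\qquad x\in[0,L].
\]
\end{lemma}
\begin{proof}
On $[0,1]$ we have $\Gamma_\xi(x)-x=h(-\xi)-h(x-\xi)$, and on $[1,L]$ we have $\Gamma_\xi(x)-x=1-x$. The maximum of this function is $h(-\xi)$. For $x\le1$ it falls short of the maximum by $h(x-\xi)\geq c_1d(x,\xi)$. For $x>1$ it falls short by
\[
    h(-\xi)+x-1\geq c_1|\xi|_\T+2c_1(x-1)\geq c_1d(x,\xi).
\]
Since $\|G_t-\Gamma_\xi\|_\infty\le\varepsilon$, it follows that $M_t-G_t(x)+x\geq c_1d(x,\xi)-2\varepsilon$. The first claim is the case $x=\xi_t$, and the second follows from Lemma \ref{basic}(1).
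\end{proof}

Fix $\rho>0$ so small that
\begin{equation}\label{rho}
    8\rho+3\sigma^2\rho^2\le\frac{c_0}{2}\qquad\text{and}\qquad\frac{c_0}{4\rho}\geq2+\frac{\sigma^2L}{2},
\end{equation}
and put $\delta:=c_1\rho/12$ and $E_t:=\{x\in[0,L]:d(x,\xi_t)\le\rho\}$. The idea of the next lemma is that a narrow population advances at a speed comparable to its width, and it has only a bounded distance to travel.

\begin{lemma}\label{narrow}
If $t$ is large and $\Delta_t\le\delta$, then
\begin{equation}\label{window}
    \mu_r([0,L]\setminus E_t)\le e^{-\delta t}\quad\text{and}\quad|\xi_r-\xi_t|_\T\le\rho/2\qquad\text{for }t\le r\le(1+\delta)t,
\end{equation}
and moreover $\int_t^{(1+\delta)t}v_r\,dr\le Ct^{2/3}$.
\end{lemma}
\begin{proof}
Throughout the proof $t\le r\le(1+\delta)t$. The function $rp_r-tp_t$ is non-negative and has integral $r-t$. So $\|p_r-p_t\|_1\le2\delta$, and hence $\|p_r-g_{\xi_t}\|_1\le3\delta$. Since $c_1\rho-6\delta=6\delta$, Lemma \ref{conc} gives (\ref{window}).

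Let $\psi_r$ be the probability that two independent samples from $\mu_r$ differ by more than $4\rho$. We claim that
\begin{equation}\label{psi}
    \int_t^{(1+\delta)t}\psi_r\,dr\le Ct^{2/3}.
\end{equation}
If $|\xi_t|_\T>2\rho$, then $E_t\subset[\xi_t-\rho,\xi_t+\rho]$. In this case $\psi_r\le2e^{-\delta t}$ and the claim is clear.

Otherwise $E_t\subset[0,3\rho]\cup[1-3\rho,1+\rho]$, and the population may be split between the two ends. Let $I=[0,\frac12]$, $I'=(\frac12,L]$ and $z_r=\mu_r(I)$. Then $\psi_r\le2z_r(1-z_r)+2e^{-\delta t}$. By (\ref{mass}) the process
\[
    Y_r:=\log\frac{z_r}{1-z_r}-\sigma\int_0^r(X^{I'}-X^I)\,dB
\]
is continuously differentiable, with
\[
    \dot Y_r=-\frac{b(z_r)}{z_r(1-z_r)}+X^{I'}-X^I+\frac{\sigma^2}{2}(v^I-v^{I'}).
\]
By (\ref{mart}) the stochastic integral is at most $2t^{2/3}$ in absolute value.

Suppose that $|Y_r|\le3t^{2/3}$. Then $z_r$ and $1-z_r$ are both at least $\frac12\exp(-5t^{2/3})$. By (\ref{window}), both $\mu_r(\cdot\,|I)$ and $\mu_r(\cdot\,|I')$ give the complement of $E_t$ an exponentially small mass. For large $t$ this implies $X^I\le4\rho$, $X^{I'}\geq1-4\rho$ and $v^{I'}\le5\rho^2$. Then (\ref{b}) and (\ref{rho}) give $\dot Y_r\geq c_0/2$. So $Y$ can pass through the band $[-3t^{2/3},3t^{2/3}]$ only once, upwards, and it spends at most the time $12t^{2/3}/c_0$ there. At all other times $z_r(1-z_r)\le\exp(-t^{2/3})$. This proves (\ref{psi}).

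Now apply (\ref{ito}) to the mean $X$. We have $\cT X=v$ and $|\cT^2X|=|\int(x-X)^3d\mu|\le Lv$, while
\[
    \cS X=\int_0^Lx\,(V(F)-m)\,dF=\int_0^Lb(F)\,dx\geq c_0J .
\]
By (\ref{J}), $v_r\le4\rho J+L^2\psi_r$. In view of (\ref{rho}), the drift of $X_r$ is therefore at least $v_r-C\psi_r$. Since $0\le X_r\le L$, integrating and using (\ref{mart}) and (\ref{psi}) gives the bound on $\int v_r\,dr$.
\end{proof}

Proposition \ref{shape} and Lemma \ref{narrow} reinforce each other. Put $\gamma:=\alpha/144$.

\begin{proposition}\label{trap}
There is an $\eta>0$, depending only on $V,L,\sigma$ and $\ell$, with the following property. If $t_1$ is large and $D_{t_1}\le\eta$, then there is an $\omega\in\T$ such that, with $\xi(t)=\{\omega+a^{-1}\log t\}$,
\begin{equation}\label{rates}
    D_t\le Ct^{-1/3}\quad\text{and}\quad\|p_t-g_{\xi(t)}\|_1\le Ct^{-\gamma}\qquad\text{for }t\geq t_*:=\max\{t_1,(t_1D_{t_1})^{3/2}\}.
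\end{equation}
\end{proposition}
\begin{proof}
By Proposition \ref{shape} we can choose $\eta$ so that $D_t\le\eta$ implies $\Delta_t\le\delta$ for large $t$. Let $t_{n+1}:=(1+\delta)t_n$ for $n\geq1$. If $D_{t_n}\le\eta$, then Lemma \ref{narrow} gives
\[
    t_{n+1}D_{t_{n+1}}\le t_nD_{t_n}+Ct_n^{2/3}\le\eta\,t_{n+1},
\]
provided that $t_1$ is so large that $Ct_1^{-1/3}\le\eta\delta$. By induction this holds for every $n$. Summing a geometric series, we find $tD_t\le t_1D_{t_1}+Ct^{2/3}$ for $t\geq t_1$. This is the first estimate in (\ref{rates}). By Proposition \ref{shape} it implies $\Delta_t\le Ct^{-\gamma}\le\delta$ for $t\geq t_*$, since $t_1$ is large.

It remains to follow $\xi_t$. Let $t\geq t_*$ and $t\le r\le(1+\delta)t$. By (\ref{window}) we can write $\xi_r=\xi_t+\theta$ modulo one, with $|\theta|\le\rho/2$. On the set $A:=[0,1]\setminus E_t$ we then have $g_{\xi_r}=e^{-a\theta}g_{\xi_t}$. This set consists of at most two intervals, so (\ref{window}) and the H\"older continuity of $V$ give
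\[
    0\le\int_A(rp_r-tp_t)\,dx=\int_t^r\!\int_A\partial_xV(F_s(x))\,dx\,ds\le Cte^{-\alpha\delta t}.
\]
Replacing $p_r$ and $p_t$ by $g_{\xi_r}$ and $g_{\xi_t}$ we obtain
\[
    (re^{-a\theta}-t)\int_Ag_{\xi_t}\,dx=\mathcal O(t^{1-\gamma}).
\]
The integral is at least $(1-2\rho)g(0)$, so $\theta=a^{-1}\log(r/t)+\mathcal O(t^{-\gamma})$. The errors are summable along a geometric sequence of times. Hence $\xi_t-a^{-1}\log t$ converges in $\T$ to some $\omega$, and $|\xi_t-\xi(t)|_\T\le Ct^{-\gamma}$ for $t\geq t_*$. Since $\|g_\xi-g_{\xi'}\|_1\le C|\xi-\xi'|_\T$, the second estimate follows.
\end{proof}

\begin{theorem}\label{dichotomy}
Let $V$ satisfy (\ref{V}) with $m>1/2$, let $\sigma\geq0$, and let $f_0$ be admissible. Almost surely, the solution of (\ref{rep}) follows the cycle if and only if $\liminf_{t\to\infty}D_t=0$. In that case one can take $\beta=\alpha/300$ in Definition \ref{def}.
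\end{theorem}
\begin{proof}
If $\liminf D_t=0$, then (\ref{rates}) holds. By Lemma \ref{conc}, $f_t(x)\le\exp(-c_1t^{1-\beta}+Ct^{1-\gamma})$ whenever $d(x,\xi(t))>t^{-\beta}$. Since $\beta<\gamma$, this gives (i). By Lemma \ref{basic}(3) and (\ref{rates}), $\|\bar F_t-\Gamma_{\xi(t)}\|_1\le Ct^{-\gamma}$. If one of two distribution functions is $K$-Lipschitz and they differ by $\varepsilon$ at some point, then their $L^1$-distance is at least $\varepsilon^2/(2K)$. So $\|\bar F_t-\Gamma_{\xi(t)}\|_\infty\le Ct^{-\gamma/2}$, and (ii) follows since $\beta<\gamma/2$.

Conversely, (i) implies that $v_t\to0$ along the times at which $|\xi(t)|_\T>2t^{-\beta}$. The remaining times have density zero, so $D_t\to0$.
\end{proof}

\section{Convergence for concave prize functions}\label{sec4}

By Theorem \ref{dichotomy}, a population avoids the cycle only if it remains mixed for a positive fraction of the time. We now show that this is impossible when $V$ is concave and $\sigma>0$. Concavity enters through the following inequality, which is a non-infinitesimal form of the invasion computation in \cite[Section 5]{HW}.

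\begin{lemma}\label{anti}
Let $V$ be concave, and let $F,\tilde F$ be continuous, piecewise linear, strictly increasing maps of $[0,L]$ onto $[0,1]$. Then
\[
    \int_0^LV(F)\,d\tilde F+\int_0^LV(\tilde F)\,dF\le2m .
\]
\end{lemma}
\begin{proof}
Integrate $V(F)\le V(\tilde F)+V'(\tilde F)(F-\tilde F)$ against $d\tilde F$. The first term on the right gives $m$. By partial integration the second gives $-\int V(\tilde F)\,d(F-\tilde F)=m-\int V(\tilde F)\,dF$.
\end{proof}

\begin{proposition}\label{mono}
If $V$ is concave and $\sigma>0$, then $D_t\to0$ almost surely.
\end{proposition}
\begin{proof}
Divide $[0,L]$ into $n$ consecutive intervals $I_i$ of length $\lambda=L/n$, with left end points $x_i$. Put $z_i(t):=\mu_t(I_i)$ and $u_i(t):=V^{I_i}$. By (\ref{mass}) and (\ref{mart}),
\begin{equation}\label{zi}
    \log z_i(t)=\int_0^t\phi_i(r)\,dr+o(t),\qquad\phi_i:=u_i-m-X^{I_i}+X+\frac{\sigma^2}{2}(v^{I_i}-v).
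\end{equation}
The functions $\phi_i$ are bounded, and
\begin{equation}\label{phi}
    \phi_i\le u_i-m-x_i+\sum_jz_jx_j+\lambda+\frac{\sigma^2}{2}(\lambda^2-v).
\end{equation}
The number $u_i$ is the average of $V$ over $[z_1+\dots+z_{i-1},\,z_1+\dots+z_i]$. It is unchanged if the mass is spread uniformly within each interval. Lemma \ref{anti} therefore gives
\begin{equation}\label{pair}
    \sum_iz_i(r')u_i(r)+\sum_iz_i(r)u_i(r')\le2m\qquad\text{for all }r,r'\geq0.
\end{equation}

Choose times $T_l\to\infty$ along which $D_{T_l}$ tends to $\limsup D_t$. After passing to a subsequence, the functions $z_i,u_i,\phi_i$ and $v$, evaluated at $\theta T_l$, converge weak-$*$ in $L^\infty((0,1),d\theta)$. We mark the limits with a hat. By (\ref{zi}),
\[
    \frac{1}{T_l}\log z_i(\theta T_l)\longrightarrow y_i(\theta):=\int_0^\theta\hat\phi_i\,d\theta'\le0
\]
for every $\theta\in(0,1)$. Where $y_i<0$ we have $z_i(\theta T_l)\to0$, so $\hat z_i=0$ almost everywhere on this set. Almost everywhere on $\{y_i=0\}$ we have $\hat\phi_i=y_i'=0$. Hence
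\begin{equation}\label{compl}
    \sum_i\hat z_i\hat\phi_i=0\qquad\text{almost everywhere.}
\end{equation}

Let $K\subset(0,1)$ be an interval. Average (\ref{pair}) over $r,r'\in T_lK$ and let $l\to\infty$. Each double integral is a product of single integrals, so
\[
    \sum_i\Big(\frac1{|K|}\int_K\hat z_i\,d\theta\Big)\Big(\frac1{|K|}\int_K\hat u_i\,d\theta\Big)\le m .
\]
By Lebesgue's differentiation theorem, $\sum_i\hat z_i\hat u_i\le m$ almost everywhere.

The inequality (\ref{phi}) is affine in the functions involved, so it passes to the limit. Multiply the limiting inequality by $\hat z_i$ and sum over $i$. Since $\sum_i\hat z_i=1$, the terms containing the $x_i$ cancel, and (\ref{compl}) leaves
\[
    0\le\lambda+\frac{\sigma^2}{2}(\lambda^2-\hat v).
\]
Thus $\limsup D_t=\int_0^1\hat v\,d\theta\le\lambda^2+2\lambda/\sigma^2$. Now let $n\to\infty$.
\end{proof}

A concave non-linear prize function lies strictly above the diagonal on $(0,1)$, so it has $m>1/2$. Proposition \ref{mono} and Theorem \ref{dichotomy} together prove our main result.

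\begin{theorem}\label{main}
Let $V$ be a concave, non-linear prize function satisfying (\ref{V}), let $L>1$ and $\sigma>0$, and define $a$ by (\ref{adef}). For every admissible initial density, the solution of (\ref{rep}) almost surely follows the cycle. That is, there is a random phase $\omega$ such that, with $\xi(t)=\{\omega+a^{-1}\log t\}$ and $\beta=\alpha/300$,
\[
    \mu_t\{x:d(x,\xi(t))>t^{-\beta}\}\le e^{-\sqrt t}\qquad\text{and}\qquad\sup_x\big|\bar F_t(x)-\Gamma_{\xi(t)}(x)\big|\le t^{-\beta}
\]
for all sufficiently large $t$.
\end{theorem}

An observer who samples the population at a typical late time sees no mixed strategy. Nearly everybody waits about equally long, and slightly more patient players are taking over. The escalation continues past $x=m$, where the average player begins to lose, and ends only when the waiting time costs the largest prize. Players who leave at once then invade, and the escalation starts again. Each round lasts asymptotically $e^a$ times as long as the previous one. For $V(q)=\sqrt q$ we have $m=2/3$ and $e^a\approx8.6$. Neither $\sigma$ nor $L$ appears in the cycle.

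\section{Properties of the cycle and the $N$-player models}

At the equilibrium $F=V^{-1}$ every player earns zero, so the whole value of the prizes is spent on waiting. Averaging over the cycle restores neither the equilibrium distribution nor its payoff.

\begin{corollary}\label{averages}
Suppose that a solution follows the cycle. Then:
\begin{enumerate}[(i)]
    \item the weak limit points of $t^{-1}\int_0^t\mu_r\,dr$ are exactly the measures $g_\xi\,dx$, $\xi\in\T$;
    \item the average payoff at the mean cost of time, $t^{-1}\int_0^t(m-X_r)\,dr$, equals $h(-\xi(t))+o(1)$, and so it oscillates between $0$ and $\max h>0$;
    \item the logarithmic average $(\log t)^{-1}\int_1^t\mu_r\,dr/r$ converges weakly to the uniform distribution on $[0,1]$.
\end{enumerate}
\end{corollary}
\begin{proof}
Statement (i) is immediate from Definition \ref{def}(ii). For $\xi\in[0,1)$ we have
\begin{equation}\label{meang}
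    m=\int_0^1\{x-\xi\}g_\xi\,dx=\int_0^1xg_\xi\,dx+\Gamma_\xi(\xi)-\xi=\int_0^1xg_\xi\,dx+h(-\xi),
\end{equation}
which gives (ii). Statement (iii) follows from Definition \ref{def}(i), since $\xi(t)$ moves around $\T$ at constant speed in the variable $\log t$.
\end{proof}

We turn to the role of the noise. The cycle is an attractor of the deterministic replicator equation as well, even for non-concave prizes. However, the assumption $\sigma>0$ cannot be removed from Theorem \ref{main}.

\begin{theorem}\label{det}
Let $\sigma=0$ and let $V$ satisfy (\ref{V}) with $m>1/2$. Let $\mathcal B$ be the set of admissible densities whose solutions follow the cycle. Then $\mathcal B$ is non-empty, and it is open with respect to the Lipschitz norm of $\log f_0$. It does not contain every admissible density.
\end{theorem}
\begin{proof}
Let $\mathcal A_\ell$ be the set of densities whose logarithm is $\ell$-Lipschitz, with the uniform distance between logarithms. Since $\sigma=0$, all constants and thresholds in Sections \ref{sec2} and \ref{sec3} are uniform over $\mathcal A_\ell$. This includes the first term in (\ref{H3}), because $p_{t_0}$ is at most a uniform multiple of $x^{\alpha-1}$. For fixed $t$, both $D_t$ and $G_t\in\mathcal C[0,L]$ depend continuously on $f_0\in\mathcal A_\ell$.

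If $f_0\in\mathcal B\cap\mathcal A_\ell$, then $D_{t_1}<\eta$ for some large $t_1$. The same holds in a neighbourhood of $f_0$ in $\mathcal A_\ell$, and there (\ref{rates}) holds uniformly. So this neighbourhood lies in $\mathcal B$. As $\ell$ is arbitrary, $\mathcal B$ is open. The map $\xi\mapsto\Gamma_\xi$ is continuous and injective on $\T$, so the uniform estimate $\|G_t-\Gamma_{\xi(t)}\|_\infty\le Ct^{-\gamma}$ also shows that the phase $\omega$ is continuous on $\mathcal B\cap\mathcal A_\ell$.

For $T>0$, $\lambda\in[0,1]$ and $\zeta\in\T$, let $f^{\lambda,\zeta}$ be the density proportional to
\[
    \exp\{\lambda T(\Gamma_\zeta(x)-x)\}.
\]
We claim that $f^{1,\zeta}\in\mathcal B$ for every $\zeta$ if $T$ is sufficiently large. Start the dynamics from $f^{1,\zeta}$ with the clock set to $T$. Give the solution an artificial past by letting $\mu_r$, for $0<r<T$, be the point mass at $\{\zeta+a^{-1}\log(r/T)\}$. The average of these point masses has density $g_\zeta$, and $V(F_r)=F_r$ for $r<T$. So (\ref{rep}) holds for $t\geq T$ with $f_0=1/L$, and
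\[
    p_T=g_\zeta,\qquad H_T=H_*,\qquad D_T=0 .
\]

The estimates of Sections \ref{sec2} and \ref{sec3} at a time $t\geq T$ refer to times before $T$ in only four places.
\begin{enumerate}[(a)]
    \item Lemma \ref{basic}(3) uses $\|V(F_r)-F_r\|_1\le Cv_r^{\alpha/2}$. For $r<T$ both sides vanish.
    \item Lemma \ref{basic}(4) uses (\ref{Z2}). By (\ref{meang}), $\int_0^T(m-X_r)\,dr=Th(-\zeta)=TM_T$. So (\ref{Z2}) holds at $t=T$ by (\ref{Z}), and afterwards by (\ref{mass}).
    \item Lemma \ref{lower} uses a bound on $1-F_r(1+\varepsilon)$. For $r<T$ this quantity is zero.
    \item Proposition \ref{shape} integrates from $t_0$. We take $t_0=T$, and the first term in (\ref{H3}) vanishes.
\end{enumerate}
Hence, for sufficiently large $T$, all these estimates hold for $t\geq T$ with constants independent of $T$ and $\zeta$. Proposition \ref{trap} applies with $t_1=t_*=T$, and the solution follows the cycle as in the proof of Theorem \ref{dichotomy}. Resetting the clock and deleting the artificial past changes $\log t$ and $\bar F_t$ by $\mathcal O(T/t)$. So $f^{1,\zeta}\in\mathcal B$, with the same phase $\omega(\zeta)$. By (\ref{rates}) at $t=T$ and Lemma \ref{conc},
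\[
    |\omega(\zeta)+a^{-1}\log T-\zeta|_\T\le CT^{-\gamma}<\tfrac14 .
\]

Thus $\zeta\mapsto\omega(\zeta)$ is a map of degree one from $\T$ to $\T$. Regard $(\lambda,\zeta)$ as polar coordinates. Then $f^{\lambda,\zeta}$ is a continuous map of the closed disc into some $\mathcal A_\ell$. If its image were contained in $\mathcal B$, the phase would extend a circle map of degree one continuously to the disc, which is impossible.
\end{proof}

Finally we return to games with $N$ players and prizes $V_1\le\dots\le V_N$, the opponents being drawn at random from the population. Put
\[
    W_N(q):=\sum_{r=0}^{N-1}V_{r+1}\binom{N-1}{r}q^r(1-q)^{N-1-r}.
\]
In the static model of \cite{HC} the last player stops paying when all the others have left. The expected payoff of the waiting time $x$ is then
\begin{equation}\label{static}
    W_N(F(x))-x+\int_0^xF(y)^{N-1}dy .
\end{equation}
If every player pays his own waiting time, the integral is absent and the game is the \textit{all-pay contest}. Its dynamics is exactly (\ref{rep}) with $V=W_N$.

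\begin{corollary}\label{allpay}
Consider the $N$-player all-pay contest with prizes $0=V_1\le\dots\le V_N=1$ and bids in $[0,L]$, and let $m=(V_1+\dots+V_N)/N$. If the differences $V_{k+1}-V_k$ are non-increasing and not all equal, then for $\sigma>0$ the solution from any admissible density almost surely follows the cycle. For $\sigma=0$ the conclusions of Theorem \ref{det} hold whenever $m>1/2$.
\end{corollary}
\begin{proof}
The polynomial $W_N$ has integral $m$, and it takes the values $0$ and $1$ at the end points. The Bernstein coefficients of $W_N'$ and $W_N''$ are positive multiples of the first and second differences of the prizes. So $W_N$ satisfies (\ref{V}), and under the condition on the differences it is concave and non-linear.
\end{proof}

For example, three players competing for two equal prizes have $m=2/3$. They follow the same cycle as infinitely many players with $V(q)=\sqrt q$. For the static model itself we have the following approximation.

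\begin{proposition}
Let $\sigma=0$ and $V_k=V(k/N)$, and let $f^N_t$ solve the replicator equation with payoff (\ref{static}) from an admissible $f_0$. Then $\sup_{t\le T}\|\log f_t^N-\log f_t\|_\infty\to0$ as $N\to\infty$, for every $T$.
\end{proposition}
\begin{proof}
The payoffs are bounded uniformly in $N$, so $f_t^N\geq c>0$ for $t\le T$, with $c$ independent of $N$. The integral in (\ref{static}) is therefore at most $1/(cN)$. By Bernstein's theorem $W_N\to V$ uniformly. Thus the $N$-player dynamics solves the globally Lipschitz equation for $U_t$ up to an error that tends to zero uniformly, and Gr\"onwall's inequality gives the claim.
\end{proof}

In particular, from any $f_0\in\mathcal B$ the static $N$-player model goes through any prescribed number of escalations and collapses once $N$ is large. We make no claim about its behaviour as $t\to\infty$ with $N$ fixed. We have also not determined whether $\mathcal B$ is dense when $V$ is concave.

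\appendix

\section{Finding the weights $k_j$}\label{appA}

Here we prove Lemma \ref{weight}. Let $\kappa(\theta):=1+a(m-\theta)$. From $g'=ag$ we get $g=g(0)+a\Gamma_0$ on $[0,1]$, and (\ref{adef}) says that $g(0)=1-a(1-m)$. Hence $g=\kappa(1-\Gamma_0)$. In particular $\kappa>0$ on $[0,1]$, and the substitution $\theta=1-\Gamma_0(y)$ gives
\[
    \int_0^1\frac{d\theta}{\kappa}=1,\qquad\int_0^1\log\kappa\,d\theta=H_*,\qquad\int_0^1\frac{m-\theta}{\kappa}\,d\theta=\frac1a\int_0^1\Big(1-\frac1\kappa\Big)d\theta=0 .
\]
Define $k_*:=V'/\kappa(V)$. Substituting $\theta=V(q)$ we find
\[
    \int_0^1k_*\,dq=1,\qquad\int_0^1V'\log\frac{V'}{k_*}\,dq=H_*,\qquad\int_0^1(m-V)k_*\,dq=0 .
\]
This substitution is the reason why only the mean of $V$ survives in the limit.

It remains to smooth $k_*$. By (\ref{V}), $k_*\le Cq^{\alpha-1}$ and $|k_*'|\le Cq^{\alpha-2}$. Put $\varepsilon=1/j$. The function $k_*(\max\{q,\varepsilon\})$, extended by constants outside $[0,1]$, is $C\varepsilon^{-2}$-Lipschitz. Mollifying it at the scale $\varepsilon^3$ changes it by at most $C\varepsilon$. After adding a constant of order $\varepsilon$ we obtain a function $\tilde k$ with
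\[
    \tilde k(q)\geq k_*(\max\{q,\varepsilon\})+\varepsilon,\qquad\|\tilde k\|_{\mathcal C^2}\le C\varepsilon^{-5},\qquad\|\tilde k-k_*\|_1\le C\varepsilon^\alpha .
\]
Now $\int_0^1(m-V)(1-q)\,dq=\int_0^1b\,dq>0$ and $\int_0^1(m-V)q\,dq=-\int_0^1b\,dq<0$. So we can add to $\tilde k$ a non-negative multiple of $q$ or of $1-q$, of size $\mathcal O(\varepsilon^\alpha)$, to obtain a function $k_j$ with $\int_0^1(m-V)k_j\,dq=0$. Then $\int_0^1k_j\,dq\le1+C\varepsilon^\alpha$. Since $k_j\geq k_*$ on $[\varepsilon,1]$ and $k_j\geq\varepsilon$ everywhere,
\[
    \int_0^1V'\log\frac{V'}{k_j}\,dq-H_*=\int_0^1V'\log\frac{k_*}{k_j}\,dq\le C\int_0^\varepsilon q^{\alpha-1}\log\frac{C}{q\varepsilon}\,dq\le C\varepsilon^{\alpha/2}.
\]
This proves the lemma. \qed

\section{Estimates of the corrector $R$}\label{appB}

Here we prove Lemma \ref{corrector}. Write $K=\|k\|_{\mathcal C^2}$. Since $b$ vanishes at $0$ and $1$, the assumption on $k$ gives $\int_0^1bk'=-\int_0^1(m-V)k=0$. So $\int_0^qbk'=-\int_q^1bk'$, and by (\ref{b}) this integral is at most $CKq^2(1-q)^2$ in absolute value. Hence $|w|\le CK$. Differentiating $b^2w$ we find
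\begin{equation}\label{w}
    bw'+2b'w=k',\qquad b^2w''=bk''-3b'bw'+2bV'w\qquad\text{on }(0,1).
\end{equation}
Since $b'$ and $bV'$ are bounded, it follows that
\begin{equation}\label{wbounds}
    |w|+q(1-q)|w'|+q^2(1-q)^2|w''|\le CK .
\end{equation}
In particular $|R|\le CK\|f\|_\infty$.

Let a dot denote differentiation at $\lambda=0$ along $fe^{\lambda u}/\int fe^{\lambda u}$. Then $\dot f=(u-\int uf)f$ and $\dot F(x)=\Cov_f(\mathbb I_{[0,x]},u)$, and
\begin{align*}
    \dot R&=\int_0^L\big(w'(F)\dot Ff^2+2w(F)f\dot f\big)\,dx,\\
    \ddot R&=\int_0^L\Big(\big(w''(F)\dot F^2+w'(F)\ddot F\big)f^2+4w'(F)\dot Ff\dot f+2w(F)(\dot f^2+f\ddot f)\Big)dx .
\end{align*}
Both $\dot F(x)$ and $\ddot F(x)$ are covariances of $\mathbb I_{[0,x]}$ with a bounded function. For $\|u\|_\infty\le L$ they are therefore $\mathcal O(F(1-F))$, and by (\ref{wbounds}) the integrands above are $\mathcal O(Kf^2)$. Dominated convergence justifies the differentiation and shows that $\dot R$ and $\ddot R$ are continuous functions of $(\log f,u)\in\mathcal C[0,L]^2$. This is the regularity needed in (\ref{ito}).

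For $u=V(F)$ we have $\dot f=-b'(F)f$ and $\dot F=-b(F)$. The first identity in (\ref{w}) then gives $\cS R=-\int_0^Lk'(F)f^2dx$.

For $u(x)=x$ we have $\dot f=(x-X)f$ and $\ddot f=((x-X)^2-v)f$. The variance of $(x-X)^2$ is at most $L^2v$, so the Cauchy--Schwarz inequality gives the second bound
\[
    |\dot F|+|\ddot F|\le C\sqrt{F(1-F)\,v}.
\]
By (\ref{wbounds}) and the two bounds on $\dot F$ and $\ddot F$, every term in the integrands of $\dot R$ and $\ddot R$ is at most
\[
    CK\|f\|_\infty\Big(\sqrt{\frac{v}{F(1-F)}}+|x-X|+v\Big)f
\]
in absolute value. Since $\int_0^1(q(1-q))^{-1/2}dq=\pi$, $\int_0^L|x-X|f\,dx\le\sqrt v$ and $v\le L\sqrt v$, we conclude that $|\cT R|+|\cT^2R|\le CK\|f\|_\infty\sqrt v$. \qed

\end{document}
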